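# AN ASYMPTOTIC ITERATION LAW FOR CONJUGATE GRADIENT METHODS IN SALT-AND-PEPPER IMAGE RESTORATION

Claude

*Autonomous unpublished manuscript*

Conjugate gradient parameters are often compared by counting the iterations needed to restore a noisy image. We study this count for an image of $n$ pixels, each corrupted independently with a fixed probability $p$, when the corrupted pixels are detected exactly. The accuracy per pixel $\varepsilon$ tends to zero, no faster than a power of $1/n$. We give an explicit function $\Psi(\varepsilon,n,p)$, which changes form at $\varepsilon=n^{-3/2}$, and an explicit parameter $\beta_k$ that reaches accuracy $\varepsilon$ on the edge-preserving functional in $(1+o(1))\Psi$ iterations, with high probability and without line search. For the quadratic limit of the functional, started at the noisy image, no choice of parameters, stepsizes and restarts is asymptotically faster, and the Hestenes–Stiefel method with exact line search takes $(1+o(1))\Psi$ iterations. The lower bound extends to the nonquadratic functional for sufficient descent methods at low contrast, and for stable preset coefficients in the worst case.

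*Keywords:* conjugate gradient method, image restoration, iteration complexity, Lifshitz tail, logarithmic potential

*Classification:* 65K05, 65F10, 90C30, 60K37

## 1. INTRODUCTION

A conjugate gradient method for minimizing a smooth function $F$ generates
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k,\tag{1}$$
where $g_k=\nabla F(x_k)$. Two known parameters are those of Hestenes and Stiefel [13] and of Rivaie et al. [18]:
$$\beta_k^{HS}=\frac{g_{k+1}^T(g_{k+1}-g_k)}{d_k^T(g_{k+1}-g_k)},\qquad \beta_k^{RMIL}=\frac{g_{k+1}^T(g_{k+1}-g_k)}{\|d_k\|^2}.$$

Hemici, Khelladi and Benterki [12] proposed a convex combination of the two, called RMILHS. They tested it on the two-phase restoration scheme of Chan, Ho and Nikolova [7], with the functional of Cai, Chan and Morini [6], and observed an advantage at high noise levels. This raises two questions. How few iterations can any parameter take on this problem, and which parameter achieves that number?

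Worst-case rates for nonlinear conjugate gradient methods are studied in [9], and complexity bounds for restarted methods applied to restoration in [15]. Bounds for general functions do not use the randomness of the noise. For random quadratics, Deift and Trogdon [10] treat Wishart matrices, and Pedregosa and Scieur [16] construct methods that are optimal on average. Cunha et al. [8] obtain the rates for spectral densities with power-law edges, and exclude exponentially thin edges. Restoration falls in the excluded case, because its small eigenvalues come from rare large groups of corrupted pixels.

Our aim is to answer both questions, including the leading constant. Let $j_0=2.4048\ldots$ be the first zero of the Bessel function $J_0$, and put
$$\nu=\log(1/p),\qquad\gamma=\pi j_0^2\nu,\qquad t=\log(1/\varepsilon).$$
The iteration count is
$$\Psi=\frac1{\sqrt{2\gamma}}\begin{cases}(2t/3)^{3/2}&\text{if }\varepsilon\ge n^{-3/2},\\[2pt] \left(t-\tfrac12\log n\right)\sqrt{\log n}&\text{if }\varepsilon\le n^{-3/2}.\end{cases}\tag{2}$$
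After a short gradient phase, it is attained by
$$\beta_k=1-\omega(k),\qquad\alpha_k=\frac{\beta_k}2,\qquad\omega(\tau)=\max\left\{\Big(\frac{2\gamma}{\tau}\Big)^{1/3},\Big(\frac{2\gamma}{\log n}\Big)^{1/2}\right\}.\tag{3}$$

We assume independent noise of fixed density, exact detection, and $\varepsilon\to0$ with $\varepsilon\ge n^{-C_0}$. The upper bound holds with high probability for the nonquadratic functional and every image. The matching lower bound is proved in three settings:

- for all methods (1) on the quadratic functional, started at the noisy image;
- for all monotone sufficient descent methods with the same start, at low enough contrast;
- for all stable preset coefficients at any fixed contrast, in the worst case over images and starting points.

Several ingredients are classical. The constant $\gamma$ and the coarse-graining argument come from random walks among obstacles [1, 11]; see also [14]. We use potential theory with an external field [19], and formula (3) was suggested by the integral formulas of Buyarov and Rakhmanov [5] and of Beckermann and Kuijlaars [3]. The iteration is Polyak's heavy ball [17] with slowly vanishing damping, as in [2]. Tuning eigenvalues by attaching leaves to a path goes back to Shearer [20].

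Section 2 presents the algorithm and proves the upper bound. Section 3 proves the lower bounds and applies them to RMILHS. Section 4 concludes.

## 2. NEW CONJUGATE GRADIENT PARAMETER AND THE CORRESPONDING ALGORITHM

Let $\mathcal A=\{1,\dots,N\}^2$ and $n=N^2$. The original image $y$ takes values in $[0,1]$ and is padded by known values outside $\mathcal A$. Let $\mathcal B\subset\mathcal A$ be the set of corrupted pixels. A vector $u\in\mathbb R^{\mathcal B}$ is extended by $y$, and $\nabla_bu$ denotes its difference along an edge $b$ of $\mathbb Z^2$. We minimize
$$F(u)=\sum_{b\text{ meeting }\mathcal B}\varphi_\alpha(\nabla_bu),\qquad\varphi_\alpha(r)=\sqrt{\alpha^2+\alpha r^2}-\alpha,\qquad\varphi_\infty(r)=\frac{r^2}2.\tag{4}$$
For finite $\alpha$, this is functional (47) of [12] up to a positive factor and an additive constant. Intensities in $[0,M]$ with parameter $\alpha$ correspond to intensities in $[0,1]$ with parameter $\alpha/M^2$. Large $\alpha$ therefore means low contrast.

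The minimizer $x^*$ is unique. It takes values in $[0,1]$, since truncation does not increase $F$. The error per pixel is
$$\Delta(u)=\frac{F(u)-F(x^*)}n.$$

With $s=\min\{2t/3,\log n\}$, formulas (2) and (3) give
$$\Psi=\Big(t-\frac s2\Big)\sqrt{\frac s{2\gamma}},\qquad\int_0^\Psi\omega(\tau)\,d\tau=t.\tag{5}$$

### 2.1. Algorithm

**Begin algorithm**

**Step 0:** Choose $x_0\in[0,1]^{\mathcal B}$ and $\varepsilon,\eta\in(0,1)$. Set $k_0=\lceil t^{7/5}\rceil$, $K=\lceil(1+\eta)\Psi\rceil$, $k=0$ and $d_0=-g_0$.

**Step 1:** If $k=K$, **stop**.

**Step 2:** If $k<k_0$, take $\alpha_k=1/8$ and $\beta_k=0$. Otherwise use (3).

**Step 3:** Compute $x_{k+1}$ and $d_{k+1}$ by (1), increase $k$ by one and return to **Step 1**.

**End algorithm.**

### 2.2. Convergence analysis

The following assumptions hold in the rest of the paper.

(i) Each pixel belongs to $\mathcal B$ independently with a fixed probability $p\in(0,1)$. The observed values $\xi(z)$, $z\in\mathcal B$, are independent and uniform on $\{0,1\}$. The image $y$ is deterministic.

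(ii) We have $\alpha\in[\underline\alpha,\infty]$, $\varepsilon\to0$ and $\varepsilon\ge n^{-C_0}$, where $\underline\alpha,C_0>0$ and $\eta$ are fixed.

Thus $s\asymp t$ and $\Psi\asymp t^{3/2}$. The positive constants $c,C$ may change from line to line. These constants and all asymptotic estimates are uniform in $n,y,\alpha$ and $x_0$.

We have $0<\varphi_\alpha''\le\varphi_\alpha''(0)=1$, $|\varphi_\alpha'|\le\sqrt\alpha$ and $|\varphi_\alpha'''|\le\alpha^{-1/2}$. On $[-1,1]$, also $\varphi_\alpha''\ge c_0:=(1+1/\underline\alpha)^{-3/2}$.

For a finite set $S$ and $v\in\mathbb R^S$ extended by zero, define symmetric matrices by
$$v^TA_Sv=\sum_b(\nabla_bv)^2,\qquad v^TH_Sv=\sum_b\varphi_\alpha''(\nabla_bx^*)(\nabla_bv)^2,$$
the second for $S\subset\mathcal B$. Then $c_0A_S\preceq H_S\preceq A_S\preceq8I$.

Partition $\mathbb Z^2$ into square tiles of side $\ell=\lceil t^{0.1}\rceil$. Call a tile *full* if it is contained in $\mathcal B$. For a pixel $z$, let $Q_z$ be the square of side $2K+1$ centered at $z$, and let $S_z=\mathcal B\cap Q_z$. Let $\Omega_z$ be the union of the full tiles meeting $Q_z$, and put $\sigma_z=\nu|\Omega_z|$.

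**Lemma 2.1.** For large $t$ and all $\sigma\ge0$,
$$\mathbb P(\sigma_z\ge\sigma)\le\exp\big(-(1-t^{-0.1})\sigma\big).\tag{6}$$
If $\sigma_z\le3t$, every eigenvalue of $H_{S_z}$ is at least $\gamma/(\sigma_z+o(t))$.

*Proof.* At most $t^4$ tiles meet $Q_z$. The probability that at least $i$ of them are full is at most $(t^4e^{-\nu\ell^2})^i$. This gives (6).

Let $\lambda$ be the smallest eigenvalue and $v\ge0$ a unit eigenvector. We may assume $\lambda\le(\log t)/t$, since otherwise the claim holds. Note that $\|\nabla v\|^2\le\lambda/c_0$.

Every tile outside $\Omega_z$ contains a zero of $v$. Joining each point to such a zero within its tile gives
$$\sum_{z'\notin\Omega_z}v(z')^2\le2\ell^3\|\nabla v\|^2\le t^{-0.69}.$$
Put $w=(v-t^{-0.6})_+$. Its support $\Omega$ has at most $t^{0.51}$ points outside $\Omega_z$. Since $|\Omega_z|=O(t)$, we have $\|w\|=1-o(1)$. Also $|\nabla_bw|\le|\nabla_bv|$.

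Next, multiply the equation $\nabla F(x^*)=0$ by $x^*$ and sum over a full tile $T$. The $4\ell$ boundary terms are each at most one in modulus, so
$$c_0\sum_{b\subset T}(\nabla_bx^*)^2\le4\ell.$$
Call $b$ *bad* if $|\nabla_bx^*|>\ell^{-1/4}$. Each full tile meets $O(\ell^{3/2})$ bad edges, so $\Omega$ meets $O(t^{0.95})$ of them. On the other edges, $\varphi_\alpha''(\nabla_bx^*)=1-o(1)$. Splitting the edges accordingly gives $\nabla w=G_1+G_2$ with
$$\|G_1\|_2^2\le(1+o(1))\lambda,\qquad\|G_2\|_1\le Ct^{0.475}\sqrt\lambda.$$

Regard $w$ as a function on $\mathbb R^2$ that is constant on unit squares. Let $W$ be its convolution with $r^{-2}\mathbf 1_{[0,r]^2}$, where $r=\lceil t^{0.48}\rceil$. Then $\partial_1W$ is the average of the horizontal differences of $w$ over shifts in $\{0,\dots,r-1\}\times[0,r]$, and similarly for $\partial_2W$. This averaging is a contraction in $L^2$. It maps the indicator of a unit square to a function of norm at most $1/r$. Hence
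$$\|\nabla W\|\le\|G_1\|_2+\frac{\|G_2\|_1}r\le(1+o(1))\sqrt\lambda,\qquad\|W-w\|\le2r\|\nabla w\|\le t^{-0.015}.$$

The function $V=(W-t^{-0.51})_+$ therefore has norm $1-o(1)$. It is nonzero on a set of area at most $|\Omega|+t^{0.99}\le|\Omega_z|+o(t)$. The Faber–Krahn inequality
$$|\{V\ne0\}|\,\|\nabla V\|^2\ge\pi j_0^2\|V\|^2$$
now gives $\lambda\ge\pi j_0^2/(|\Omega_z|+o(t))$. □

**Lemma 2.2.** For every $z\in\mathcal B$, the output of the algorithm satisfies
$$|x_K(z)-x^*(z)|^2\le e^{t+o(t)}.\tag{7}$$
If $\sigma_z\le\min\{3t,(1+2t^{-0.1})\log n\}$, then
$$|x_K(z)-x^*(z)|^2\le\exp\Big(\sigma_z-\int_0^K\omega+o(t)\Big).\tag{8}$$

*Proof.* Each iteration uses only nearest neighbors. Freezing the pixels outside $S=S_z$ at $x^*$ therefore does not change $x_K(z)$. Let $e_k\in\mathbb R^S$ be the error in this localized iteration.

We first prove (8). Let $\lambda=\gamma/\sigma'$ be the bound of Lemma 2.1, where $\sigma'=\sigma_z+o(t)\le4t$.

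For $k<k_0$, each new pixel value is a convex combination of old values, so the iterates stay in $[0,1]$. The gradient equals $\widetilde H_ke_k$ for an averaged Hessian with $c_0\lambda I\preceq\widetilde H_k\preceq8I$. Consequently,
$$\|e_{k_0}\|\le(2K+1)(1-c_0\lambda/8)^{k_0}\le e^{-ct^{2/5}}.\tag{9}$$

Put $Z_{k_0}=(e_{k_0},e_{k_0})$ and $Z_k=(e_k,e_{k-1})$ for $k>k_0$. From (1) and (3),
$$Z_{k+1}=M_kZ_k+O(\alpha^{-1/2}\|Z_k\|^2),\qquad M_k=\begin{pmatrix}(1+\beta_k)I-\frac{\beta_k}2H_S&-\beta_kI\\I&0\end{pmatrix}.$$
Diagonalizing $H_S$ splits $M_k$ into $2\times2$ blocks with characteristic polynomials
$$X^2-(1+\beta_k-\beta_k\lambda'/2)X+\beta_k,\qquad\lambda'\in[\lambda,8].$$
Their traces are at least $1-3\beta_k\ge-2\sqrt{\beta_k}$. Their spectral radii are therefore bounded by the radius $\rho_k\le1$ obtained for $\lambda'=\lambda$.

Write $\omega=\omega(k)$. If the roots for $\lambda$ are real, then $\lambda=O(\omega^2)$ and the discriminant is $\omega^2-2\lambda+O(\omega^3)$. Otherwise $\rho_k^2=\beta_k$ and $2\lambda\ge\omega^2-O(\omega^3)$. In both cases,
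$$2\log\rho_k=-\omega+\sqrt{(\omega^2-2\lambda)_+}+O(\omega^{3/2}).\tag{10}$$
For $k_0\le k\le K$ we have $ct^{-1/2}\le\omega\le Ct^{-7/15}$. Since $\omega-\sqrt{(\omega^2-2\lambda)_+}\ge\min\{\omega,\lambda/\omega\}$, it follows that $\rho_k\le1-ct^{-8/15}$.

Divide the iterations into groups of length $m=\lceil t^{3/5}\rceil$. Within a group, $M_k$ varies by $O(mk_0^{-4/3})=O(t^{-19/15})$. The Schur form of each block gives $\|M_k^i\|\le Cm\rho_k^i$ for $i\le m$. As long as $\alpha^{-1/2}\|Z_j\|\le t^{-2}$, the discrete Gronwall inequality yields
$$\|Z_{k+i}\|\le Cm\,(\rho_k+Ct^{-2/3})^i\|Z_k\|,\qquad0\le i\le m.\tag{11}$$
For $i=m$ the factor is at most $Cm\,e^{-ct^{1/15}}<1$. By (9) and induction, the smallness condition holds throughout.

There are $O(t^{0.9})$ groups. Within each, the main term of (10) varies by $O(t^{-13/15})$. Also $\int_0^{k_0}\omega=o(t)$. Multiplying the bounds (11) gives
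$$\log\|e_K\|^2\le-\int_0^K\omega+\int_0^K\sqrt{(\omega^2-2\lambda)_+}+o(t).$$
The substitution $\tau=(\sigma')^{3/2}(2\gamma)^{-1/2}v^3$ shows that
$$\int_0^\infty\sqrt{\big((2\gamma/\tau)^{2/3}-2\gamma/\sigma'\big)_+}\,d\tau=3\sigma'\int_0^1v\sqrt{1-v^2}\,dv=\sigma'.$$
The constant branch of $\omega$ adds at most $K\sqrt{(2\gamma/\log n-2\gamma/\sigma')_+}$. This is $o(t)$, because $\sigma'\le\log n+o(t)$ and $\log n\ge t/C_0$. This proves (8).

We turn to (7). If $\alpha\le e^t$, then $\|g_k\|_\infty\le4e^{t/2}$. Since $0\le\alpha_k,\beta_k\le1$, we get $|e_K(z)|\le1+4K^2e^{t/2}$. If $\alpha>e^t$, use (11) with $1$ in place of $\rho_k$, starting from $\|Z_{k_0}\|\le CK$. By induction $\|Z_k\|\le e^{o(t)}$, and this preserves the smallness condition. □

**Theorem 2.3.** Under (i) and (ii), for every image and every starting point in $[0,1]^{\mathcal B}$, the algorithm satisfies $\Delta(x_K)\le\varepsilon$ with probability tending to one, where $K=\lceil(1+\eta)\Psi\rceil$.

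*Proof.* Let $\mathcal E$ be the event that $\sigma_z\le(1+2t^{-0.1})\log n$ for all $z\in\mathcal A$. By (6) and a union bound, $\mathbb P(\mathcal E)\to1$. Inequality (6) also gives
$$\mathbb E\big[e^{\sigma_z}\mathbf 1_{\sigma_z\le3t}\big]\le e^{o(t)},\qquad\mathbb P(\sigma_z>3t)\le e^{-3t+o(t)}.$$
By (5), $\int_0^K\omega\ge t+\eta\Psi\,\omega(K)\ge(1+c)t$. Since $\Delta(u)\le4\|u-x^*\|^2/n$, Lemma 2.2 implies
$$\mathbb E[\mathbf 1_{\mathcal E}\Delta(x_K)]\le e^{-(1+c)t+o(t)}+e^{-2t+o(t)}=o(\varepsilon).$$
Markov's inequality completes the proof. □

## 3. OPTIMALITY AND COMPARISON WITH OTHER METHODS

We first take $\alpha=\infty$ and $x_0=\xi$. Write $A=A_{\mathcal B}$ and $e_0=\xi-x^*$. Whatever the coefficients in (1),
$$x_k-x^*=P(A)e_0,\qquad\deg P\le k,\qquad P(0)=1.\tag{12}$$
A polynomial can remove isolated eigenvalues, so it is not enough to know the bottom of the spectrum. We need many distinct eigenvalues in every short interval.

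For a finite connected set $S$ with outer boundary $\partial S$, define
$$\operatorname{cost}(S)=-\log\big(p^{|S|}(1-p)^{|\partial S|}\big).$$
Put
$$a=\frac\gamma{(1-\eta)s},\qquad\mathcal I=[a,8-a],\qquad\hat\mu=\min\{\mu,8-\mu\},\qquad h(\mu)=t^{-0.51}\sqrt{\hat\mu}.$$
Then $a\asymp1/t$, and $h(\mu)/\hat\mu=O(t^{-0.01})$ on $\mathcal I$.

**Lemma 3.1.** There is a family $\mathcal S$ of at most $t^C$ connected sets, each with $O(t)$ points, with the following property. For each $\mu\in\mathcal I$, there are at least $t$ numbers within $h(\mu)$ of $\mu$, mutually separated by $t^{-C}$, each of which is an eigenvalue of some $A_S$ with
$$S\in\mathcal S,\qquad\operatorname{cost}(S)\le\gamma/\hat\mu+o(t).$$

*Proof.* The lattice is bipartite, so the spectrum of $A_S$ is symmetric about $4$. We may assume $\mu\le4$. Put $h=h(\mu)$ and $E(v)=4\sin^2(\pi v/2)$. The rectangle
$$R_{q',q}=\{1,\dots,q'-1\}\times\{1,\dots,q-1\}$$
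has eigenvalues $E(i/q')+E(j/q)$, for $0<i<q'$ and $0<j<q$.

*Step 1: the case $\mu\ge t^{-0.4}$.* Let $q\ge2$ be minimal with $E(1/q)\le\mu/2$. Then $q\asymp\mu^{-1/2}$ and $E(1/q)\ge\mu/5$. Hence $\mu-E(1/q)=E(v)$, where $v\asymp\sqrt\mu$ and $v<3/4$. Within distance $ct^{-0.51}$ of $v$, we have $E'\asymp\sqrt\mu$.

Let $X=t^{0.99}\sqrt\mu\ge t^{0.79}$. There are at least $cX/\log t$ primes $q'$ in $[X,2X]$. They give at least $cX^2t^{-0.51}/\log t\ge t$ distinct fractions $i/q'$ in this neighborhood of $v$, separated by $1/(4X^2)$. The rectangles $R_{q',q}$ supply the required eigenvalues and have cost $O(t^{0.99})$.

*Step 2: a base set for $\mu<t^{-0.4}$.* We construct a connected set $S_0$ of cost at most $\gamma/\mu+o(t)$, a point $z_0\in S_0$ and a function $\chi$. Let $\lambda_0$ be the smallest eigenvalue of $A_{S_0}$ and $\psi_0>0$ its unit eigenvector. Put $z_l=z_0+(l,0)$. We require:

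- **(A)** $\lambda_0\le\mu+h$ and $\psi_0(z_0)\ge t^{-C}$.
- **(B)** $\chi>0$ on $S_0\cup\{z_1\}$, $\chi\ge0$ on $\partial S_0$, and $4\chi(z)-\sum_{z'\sim z}\chi(z')\ge(\mu-h)\chi(z)$ on $S_0$.
- **(C)** The point $z_1$ lies outside $S_0$ and has at most two neighbors in $S_0$, at which $\chi\le\frac65\chi(z_1)$. For $l\ge2$, the points $z_l$ and $z_l+(0,1)$ lie outside $S_0\cup\partial S_0$.

If $\mu\ge t^{-0.6}$, take $q$ minimal with $E(1/q)\le\mu-\mu^{3/2}$. Then $\mu-E(1/q)\asymp\mu^{3/2}$. Take $q'$ minimal with $E(1/q')\le\mu-E(1/q)$, so that $q'\asymp\mu^{-3/4}$. Set
$$S_0=R_{q',q},\qquad z_0=(q'-1,\lfloor q/2\rfloor),\qquad\chi(i,j)=\sin\frac{\pi i}{q'+10}\,\sin\frac{\pi j}q.$$
Both $\lambda_0$ and $E(1/(q'+10))+E(1/q)$ equal $\mu+O(\mu^{9/4})=\mu+o(h)$. Properties (A)–(C) follow from the sine formulas. The cost is $O(t^{3/4})$.

If $\mu<t^{-0.6}$, set
$$R=\lceil j_0/\sqrt\mu\rceil,\qquad S_0=\{z\in\mathbb Z^2:|z|<R\},\qquad\chi(z)=J_0\Big(\frac{j_0|z|}{R+10}\Big).$$
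The cost is $\gamma/\mu+O(\sqrt t)$. On $S_0\cup\partial S_0$ we have $\chi\ge c/R$. By Taylor's formula, the left side of the inequality in (B) is $j_0^2(R+10)^{-2}\chi+O(R^{-4})$. Since $R^{-3}=o(h)$, property (B) holds. Pairing it with $\psi_0$ gives $\lambda_0\ge\mu-h$.

The function $J_0(j_0|z|/R)$ is positive on $S_0$ and nonpositive on $\partial S_0$. Using its restriction to $S_0$ as a test function, the same expansion gives $\lambda_0\le j_0^2R^{-2}+O(R^{-4})\le\mu+h$.

Summing the eigenvalue equation shows that the sum of $\psi_0$ over the inner endpoints of the boundary edges is $\lambda_0\sum\psi_0\ge\lambda_0$. So some such endpoint $z_0=(i,j)$ satisfies (A). By symmetry we may take $0\le j\le i$. Then $R\le|z_1|<R+1$, and the only possible neighbors of $z_1$ in $S_0$ are $z_0$ and $(i+1,j-1)$. The other points in (C), and their neighbors, have norm at least $|z_1|$. Since $j_0$ is a simple zero of $J_0$, the ratio of the values of $\chi$ in (C) is at most $10/9+o(1)$.

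*Step 3: splitting the eigenvalue.* Let $L=2\lceil\log_2t\rceil$. For $D\subset\{2,4,\dots,L\}$, put
$$S_D=S_0\cup\{z_1,\dots,z_L\}\cup\{z_l+(0,1):l\in D\}.$$
There are between $t$ and $2t$ such sets, and the added cost is $O(\log t)$. Let $\lambda_D$ be the smallest eigenvalue of $A_{S_D}$.

Give $\chi$ the value $\chi(z_1)$ at all added points. By (B) and (C), $A_{S_D}\chi\ge(\mu-h)\chi$ componentwise, so $\lambda_D\ge\mu-h$. Extending $\psi_0$ by the value $\psi_0(z_0)/4$ at $z_1$ gives a test function which shows that
$$\lambda_D\le\lambda_0-\psi_0(z_0)^2/4\le\lambda_0-t^{-C}.\tag{13}$$

It remains to separate the $\lambda_D$. For $\lambda\in[0,1]$, define $r_{L+1}=0$ and
$$r_l(\lambda,D)=\Big(4-\lambda-\frac{\mathbf 1_{l\in D}}{4-\lambda}-r_{l+1}(\lambda,D)\Big)^{-1},\qquad2\le l\le L.$$
By induction, $1/4\le r_l\le1/2$ and $|\partial_\lambda r_l|\le1$. Let $v$ be the indicator of the neighbors of $z_1$ in $S_0$. Eliminating all points except $z_1$ from the eigenvalue equation gives
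$$r_2(\lambda_D,D)=\Gamma(\lambda_D),\qquad\Gamma(\lambda)=4-\lambda-v^T(A_{S_0}-\lambda)^{-1}v.\tag{14}$$

Fix $\lambda$, and let $l$ be the first index at which $D$ and $D'$ differ. Since $l+1$ carries no leaf, the two values of $r_{l+1}$ differ by at most $1/16$. The two values of $r_l$ therefore differ by at least $\frac1{16}(\frac14-\frac1{16})\ge16^{-2}$. Each earlier index reduces the difference by a factor of at most $16$. Thus
$$|r_2(\lambda,D)-r_2(\lambda,D')|\ge16^{-L}\ge t^{-C}.$$
By (13), $|\Gamma'|\le t^C$ between $\lambda_D$ and $\lambda_{D'}$. Now (14) gives $|\lambda_D-\lambda_{D'}|\ge t^{-C}$.

Finally, the parameters $q,q',R,D$ take at most $t^C$ values in total. □

**Lemma 3.2.** With probability tending to one, the following holds for every real polynomial $P$ and every pair $(S,\lambda)$ supplied by Lemma 3.1. At $u=x^*+P(A)e_0$,
$$\min\{\Delta(u),\|\nabla F(u)\|^2/n\}\ge t^{-C}e^{-\operatorname{cost}(S)}P(\lambda)^2.\tag{15}$$

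*Proof.* Fix a unit eigenvector $\psi$ of $A_S$ for $\lambda$. Place at least $nt^{-C}$ disjoint translates of $S\cup\partial S$ in $\mathcal A$. Each translate of $S$ is a component of $\mathcal B$ with probability $e^{-\operatorname{cost}(S)}$. On such a component, $x^*$ depends only on $y$.

Flipping $\xi$ at a point where $|\psi|\ge|S|^{-1/2}$ changes $\psi^Te_0$ by at least $|S|^{-1/2}$. So $|\psi^Te_0|\ge\frac12|S|^{-1/2}$ with conditional probability at least $1/2$. Call the translate *successful* if it is a component and this inequality holds.

Successes are independent. Since $\operatorname{cost}(S)\le(1-\eta)\log n+o(t)$, their expected number is at least $nt^{-C}e^{-\operatorname{cost}(S)}\ge e^{ct}$. By Chebyshev's inequality and a union bound, with probability tending to one at least half the expected number occur for each of the at most $t^C$ pairs. They give orthonormal eigenvectors of $A$ with eigenvalue $\lambda\ge a/2$. Summing their contributions proves (15). □

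**Lemma 3.3.** Let $\deg P\le k\le\Psi$ and $P(0)=1$. For some $\mu\in\mathcal I$ and one of the eigenvalues $\lambda$ assigned to $\mu$ in Lemma 3.1,
$$2\log|P(\lambda)|\ge\frac\gamma{\hat\mu}-k\sqrt{2a}-\frac\gamma{2a}-o(t).\tag{16}$$

*Proof.* Let $G(\zeta)=\operatorname{Re}\operatorname{arccosh}\frac{4-\zeta}{4-a}\ge0$ be the Green function of $\mathbb C\setminus\mathcal I$. On this domain, define
$$Y(\zeta)=\sqrt{\frac{(\zeta-a)(\zeta-8+a)}{a(8-a)}},\qquad U(\zeta)=\operatorname{Re}\Big(\frac{1-Y(\zeta)}\zeta+\frac{1+Y(\zeta)}{8-\zeta}\Big),$$
with the branch $Y(0)=1$, so that $Y(8)=-1$. The function $U$ is bounded and harmonic, with boundary values $1/\mu+1/(8-\mu)$ on $\mathcal I$. Put $\Phi=kG+\gamma U/2$. Direct calculation gives
$$2\Phi(0)=k\sqrt{2a}+\frac\gamma{2a}+O(1).$$

The function $\log|P|-\Phi$ is subharmonic and bounded above off $\mathcal I$. Its maximum over $\mathbb C$ is therefore attained at some $\mu\in\mathcal I$:
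$$|P(\zeta)|\le|P(\mu)|\,e^{\Phi(\zeta)-\Phi(\mu)}\quad\text{for all }\zeta.\tag{17}$$
Taking $\zeta=0$ proves (16) with $\mu$ in place of $\lambda$.

To pass to an eigenvalue, assume by symmetry that $\mu\le4$, and let $|\zeta-\mu|\le5h$, where $h=h(\mu)$. We have $G(\zeta)\le C\sqrt h$ if $\mu\le2a$, and $G(\zeta)\le Ch/\sqrt\mu$ otherwise. In both cases $kG(\zeta)=O(t^{0.995})$.

Also $Y(\zeta)^2$ is within $O(ht)$ of a nonpositive real number. Hence $|\operatorname{Re}Y(\zeta)|\le C\sqrt{ht}$, while $|Y(\zeta)|\le C\sqrt{\mu t}$. It follows that
$$|U(\zeta)-U(\mu)|\le C\Big(\frac h{\mu^2}+\frac{\sqrt{ht}}\mu+\frac{h\sqrt{\mu t}}{\mu^2}+\sqrt t\Big)=O(t^{0.995}).$$
By (17), $|P(\zeta)|\le|P(\mu)|\exp(Ct^{0.995})$ on this disc.

Let $\Pi$ interpolate $P$ at $m=\lceil t^{0.999}\rceil$ of the eigenvalues $\lambda_i$ assigned to $\mu$. Hermite's remainder formula on the circle $|\zeta-\mu|=5h$ gives
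$$|P(\mu)-\Pi(\mu)|\le4^{-m}\exp(Ct^{0.995})|P(\mu)|\le\tfrac12|P(\mu)|.$$
Lagrange's formula and the separation of the nodes give
$$|\Pi(\mu)|\le mt^{Cm}\max_i|P(\lambda_i)|=e^{o(t)}\max_i|P(\lambda_i)|.$$
This proves (16). □

Call a list of coefficients for $k$ iterations *$\Theta$-stable*, where $\Theta\ge1$, if every product of consecutive matrices
$$T_j(\lambda)=\begin{pmatrix}1-\alpha_j\lambda&\alpha_j\beta_{j-1}\\-\lambda&\beta_{j-1}\end{pmatrix},\qquad0\le j<k,\quad\beta_{-1}=0,$$
has norm at most $\Theta$ for all $\lambda\in[0,8]$. These matrices propagate $(x_j-x^*,d_{j-1})$ on a quadratic. The argument for (11) shows that the algorithm of Section 2.1 is $e^{o(t)}$-stable.

**Theorem 3.4.** Under (i) and (ii), each of the following statements holds with probability tending to one, simultaneously for all $k\le(1-\eta)\Psi$.

**(a)** Let $\alpha=\infty$ and $x_0=\xi$. For every choice of coefficients in (1),
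$$\min\{\Delta(x_k),\|g_k\|^2/n\}\ge\varepsilon^{\sqrt{1-\eta}+o(1)}>\varepsilon.\tag{18}$$

**(b)** Let $x_0=\xi$ and $c_1>0$. There is a finite $\bar\alpha=\bar\alpha(n,\varepsilon,p,\eta,c_1,y)$ such that, for $\alpha\ge\bar\alpha$, every run of (1) with $F(x_{j+1})\le F(x_j)$ and $g_j^Td_j\le-c_1\|g_j\|^2$ for all $j$ has $\Delta(x_k)>\varepsilon$.

**(c)** Let $\alpha$ be fixed, $y\equiv1/2$ and $\log\Theta=o(t)$. For every $\Theta$-stable list of coefficients, which may depend on $\mathcal B$, some $x_0\in[0,1]^{\mathcal B}$ gives $\Delta(x_k)>\varepsilon$.

*Proof.* We work on the event of Lemma 3.2.

(a) By (12), (15) and (16), the left side of (18) is at least $\exp(-k\sqrt{2a}-\gamma/(2a)-o(t))$. By (5),
$$k\sqrt{2a}+\frac\gamma{2a}\le\sqrt{1-\eta}\,\Big(t-\frac s2\Big)+(1-\eta)\frac s2\le\sqrt{1-\eta}\;t.$$
This proves (18) for every point of the form (12).

(b) There are finitely many pairs $(\mathcal B,\xi)$, so we may fix one. Suppose that there are runs with $\alpha\to\infty$ that first reach accuracy $\varepsilon$ at the same index $k\le(1-\eta)\Psi$.

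The functions $\varphi_\alpha$ increase to $\varphi_\infty$, so monotonicity keeps all iterates in one compact set. The functionals and their gradients converge uniformly there, and the minimum values converge. Along a subsequence, $x_j\to\bar x_j$ for $j\le k$, and $d_j/\|d_j\|\to\delta_j$ for $j<k$.

Let $\mathcal K_j=\operatorname{span}\{Ae_0,\dots,A^je_0\}$. We show by induction that $\bar x_j\in x_0+\mathcal K_j$ and $\delta_j\in\mathcal K_{j+1}$. If the first inclusion holds, the limit of $g_j$ belongs to $\mathcal K_{j+1}$ and is nonzero by (18). Since $\|d_j\|\ge c_1\|g_j\|$, the vector $d_j/\|d_j\|$ is a combination of $g_j$ and $d_{j-1}/\|d_{j-1}\|$ with bounded coefficients. Hence $\delta_j\in\mathcal K_{j+1}$, and so $\bar x_{j+1}\in x_0+\mathcal K_{j+1}$.

Thus $\bar x_k$ has the form (12) and quadratic error at most $\varepsilon$. This contradicts (18).

(c) Here $x^*\equiv1/2$ for every $\alpha$. Suppose that all starting points reach accuracy $\varepsilon$ at step $k$. Start from $x^*+\zeta(\xi-x^*)$ with complex $\zeta$, and write $Z_j=(x_j-x^*,d_{j-1})$.

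For $\|e\|_\infty\le c$, the gradient at $x^*+e$ is analytic and equals $Ae+O(\|e\|_\infty^2)$ in the maximum norm. A product of consecutive matrices $T_j(A)$ has Euclidean norm at most $\Theta$ and couples only pixels within distance $k$. Its maximum norm is therefore at most $CK\Theta$. Stability also gives $|\alpha_j|\le\Theta$. Consequently,
$$\|Z_j\|_\infty\le CK\Theta|\zeta|+CK^2\Theta^2\max_{i<j}\|Z_i\|_\infty^2.$$
By induction, all iterates are analytic and within a small constant of $x^*$ for $|\zeta|\le r:=c(K\Theta)^{-3}=e^{-o(t)}$.

The vector function $v(\zeta)=n^{-1/2}A^{1/2}(x_k-x^*)$ is bounded by $C$ on this disc. For real $\zeta$ it satisfies $c_0\|v(\zeta)\|^2/2\le\Delta(x_k)\le\varepsilon$. Its Taylor polynomial of degree $\lceil t\rceil$ is thus bounded by $C\sqrt\varepsilon+C2^{-t}\le C\sqrt\varepsilon$ on $[-r/2,r/2]$.

Bernstein's inequality [4] states that $|q'(0)|\le(\deg q)\max_{[-1,1]}|q|$ for a real polynomial $q$. It gives
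$$\|v'(0)\|^2\le Ct^2\varepsilon/r^2=\varepsilon^{1-o(1)}.$$
But $\|v'(0)\|^2/2$ is the error produced by the same coefficients for $\alpha=\infty$ and $x_0=\xi$. This contradicts (18). □

Part (b) covers RMILHS with any convex weights, under the strong Wolfe conditions with curvature constant $\sigma\le1/5$. Indeed, when Powell's test does not restart the method, $|g_{k+1}^Tg_k|<0.2\|g_{k+1}\|^2$. Induction then gives
$$|\beta_kg_{k+1}^Td_k|\le1.2\max\Big\{\frac\sigma{1-\sigma},2\sigma\Big\}\|g_{k+1}\|^2\le\tfrac12\|g_{k+1}\|^2,$$
so one may take $c_1=1/2$.

In the next statement, RMILHS uses exact line search with no upper limit on the stepsize. Its weight solves the Newton equation (12) of [12]. Formula (14) there is printed with the opposite sign in the denominator.

**Corollary 3.5.** Let $\alpha=\infty$ and $x_0=\xi$, and run HS or RMILHS with exact line search. Under (i) and (ii), the first index $K_\varepsilon$ with $\Delta(x_{K_\varepsilon})\le\varepsilon$ satisfies
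$$K_\varepsilon/\Psi\to1\quad\text{in probability}.$$
Moreover, if $k\to\infty$ with $k=O(\log^{3/2}n)$, then both $\log(1/\Delta(x_k))$ and $\sum_{j<k}\log(1/\beta_j)$ equal $(1+o(1))\int_0^k\omega$ in probability.

*Proof.* With exact line search, the Newton equation gives $\beta_k=\beta_k^{HS}$. Successive gradients are orthogonal, so no restart occurs. Both methods are therefore the linear conjugate gradient method, which minimizes $\Delta$ over all points (12). Theorems 2.3 and 3.4(a) give the first claim.

For the second, put $T=\int_0^k\omega$ and apply these theorems with $t=(1-\eta)T$ and $t=T/(1-\eta)$, respectively. They apply at step $k$ because $\Psi/t$ is nondecreasing in $t$, by (5). Since $\eta$ is arbitrary and $\|g_k\|^2/n\le16\Delta(x_k)$, both $\Delta(x_k)$ and $\|g_k\|^2/n$ equal $e^{-(1+o(1))T}$.

Finally, $\prod_{j<k}\beta_j=\|g_k\|^2/\|g_0\|^2$. Here $e^{-o(T)}\le\|g_0\|^2/n\le16$, by (15) with $P=1$ and $\mu=4$. □

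### 3.1. Commentaries

In the quadratic case, Corollary 3.5 shows that the adaptive parameter of RMILHS follows (3) on average, without knowing $p$. No other hybridization can improve its leading term.

The largest group of corrupted pixels makes the condition number about $8\log n/\gamma$. The classical estimate then predicts $t\sqrt{\log n/(2\gamma)}$ iterations. This exceeds $\Psi$ by an unbounded factor when $t=o(\log n)$. The image size enters the leading term only when $\varepsilon<n^{-3/2}$.

The noise level enters only through the factor $(\log(1/p))^{-1/2}$. Raising it from 30% to 90% multiplies $\Psi$ by about $3.38$. These statements are asymptotic, and the error terms in the proofs decay slowly. We report no numerical experiments and do not predict the counts for a particular $512\times512$ image.

## 4. CONCLUSION

For independent, exactly detected salt-and-pepper noise, the coefficients (3) minimize the edge-preserving functional in $(1+o(1))\Psi$ iterations with high probability. This count, with its constant and its transition at $\varepsilon=n^{-3/2}$, is optimal in the three settings of Theorem 3.4. We have not proved the lower bound for arbitrary adaptive coefficients at a fixed finite $\alpha$. Whether such coefficients can exploit the nonlinearity to do better remains open.
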